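# Time-varying Forecast Combination with Weights that React to the Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* We find the exact asymptotic minimax risk of combining a fixed number of forecasts in real time when the weights are bounded and smooth but may depend on past data. Risk is the excess mean squared forecast error after a burn-in that is a vanishing fraction of the sample. With two derivatives it equals $(64/3)^{1/5}B^{1/5}(\bar V/T)^{4/5}$ to first order, where $B$ bounds the mean squared curvature and $\bar V$ measures the noise. The lower bound is proved for Gaussian errors independent of the forecasts. It holds even when the law of motion of the weights is known and their starting values are known to within $\exp(-T^{1/6})$. Holt's smoothing of block regressions attains the bound for mixing forecasts and martingale difference errors with twelve moments. For every integer order of smoothness, with slightly faster mixing above order two, the constant is the value of a semidefinite program and strictly exceeds its counterpart for deterministic weights. With two derivatives, a data-driven version attains the constant when a bounded number of relevant forecasts is hidden among $\exp\{o(T^{1/30})\}$ candidates.

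## 1. Introduction

The best way to pool several forecasts seldom stays the same for long. Bates and Granger (1969) already let the weights change over time, and the regression formulation of Granger and Ramanathan (1984) turns their estimation into a problem with time-varying coefficients.

There is little reason to expect such changes to be unrelated to the data. Forecasters revise their models after large errors, and policy responds to surprises. Deutsch, Granger and Teräsvirta (1994), for instance, let past forecast errors drive the weights. We call weights *reactive* when they may depend on the past in an arbitrary way.

Chen and Maung (2020) begin with weights that are adapted to the forecaster's information. For their theory they specialize to deterministic, twice differentiable functions of rescaled time. They report an integrated excess forecast error of order $T^{-4/5}$, with a constant lowered by reflecting the data, and an oracle property when there are many forecasts. This raises two questions. How small can the error be made? And what changes for the adapted weights with which their model begins?

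This paper answers both for the adapted model, with a fixed number of relevant forecasts. First, under Gaussian errors, no real-time scheme has a worst-case constant below $(64/3)^{1/5}\approx1.844$. On the same scale, the formula of Chen and Maung gives $0.76$ for the Epanechnikov kernel. Our example is parametric, with only the initial level and slope of the weights unknown. Second, a two-line recursion attains the bound under their dependence and moment conditions. Third, reaction has a strictly positive cost at every integer order of smoothness. The minimax risk rises by a factor of at least $4/3$ with one derivative and at least $16/15$ with two. Fourth, with two derivatives, the bandwidth and the relevant forecasts can be learned at no first-order cost.

Most earlier work on tracking concerns rates. Belitser and Serra (2013) give upper bounds for predictable drifting parameters. Giraud, Roueff and Sanchez-Perez (2015) obtain minimax rates for time-varying autoregressions, and Brock and Nagler (2026) obtain fast rates for weighted risk minimization. Goldentayer and Liptser (2002) study the gains of recursive trackers for a deterministic smooth function. The exact constants of Pinsker (1980) and of Xu and Liang (2010) also concern deterministic signals. We know of no earlier exact constant for smooth coefficients that may depend on the data.

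Our method draws on information and control theory. No and Weissman (2014) identify minimax causal estimation in Gaussian white noise with channel capacity, including the case with feedback. The least favourable weights adapt the coding scheme of Schalkwijk and Kailath (1966), in the state-space form of Elia (2004) and Kim (2010). Our semidefinite program is a continuous-time relative of the capacity formula of Sabag, Kostina and Hassibi (2023). Its dual is a dissipation inequality of the kind used in mixed $H_2/H_\infty$ theory (Bernstein and Haddad, 1989; Zhou et al., 1994). What we add is the minimax theorem for smooth weights on dependent, nonstationary regressors, together with its explicit solution.

Section 2 sets out the model and the estimator. Section 3 states the lower and upper bounds, Section 4 treats many forecasts, and Section 5 concludes. All proofs are in the appendix.

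## 2. Forecast Combination with Reactive Weights

At date $t$ we observe $d$ forecasts $f_t$ of $y_{t+1}$. Put $X_t=(1,f_t^\top)^\top$ and $q=d+1$, and suppose that
$$
y_{t+1}=X_t^\top\beta_t+\varepsilon_{t+1},\qquad t=1,\dots,T. \tag{1}
$$
A *real-time scheme* is a sequence $\hat y_{t+1}$ of measurable functions of $I_t=(y_s,f_s)_{s\le t}$. With $t_0=\lceil T/\log T\rceil$, its risk is
$$
R_T(\hat y)=\frac1{T-t_0+1}\sum_{t=t_0}^T E(\hat y_{t+1}-X_t^\top\beta_t)^2 .
$$
For martingale difference errors, this is the average mean squared forecast error less the error variance.

We first explain why a new estimator is needed. Chen and Maung fit a local linear regression at date $t$ after copying observation $t-j$ to date $t+j$. Reflection is known to leave a first-order boundary bias in density estimation (Schuster, 1985), and the same happens here.

**Proposition 1.** *For any symmetric nonnegative kernel and any nonrandom bandwidth for which it is defined, the reflected local linear estimator equals the one-sided local constant estimator. If $X_t=1$, $\beta_t=t/T$ and the errors are i.i.d. $N(0,1)$, its risk is at least $0.4\,T^{-2/3}$.*

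Hence the expansions in Proposition 1 and equation (8) of the arXiv version of Chen and Maung (2020) do not hold as stated for that estimator. We do not use them.

Our estimator has two stages. Let $n=\lfloor\sqrt T\rfloor$, and split the dates into consecutive blocks $\mathcal J_1,\dots,\mathcal J_N$ of length $n$, the last possibly shorter. Write $[v]=v\,1(\|v\|\le\log T)$. For $i<N$, compute the truncated regression coefficient
$$
b_i=\Big[G_i^{-1}\,n^{-1}\sum_{t\in\mathcal J_i}X_ty_{t+1}\Big],\qquad G_i=n^{-1}\sum_{t\in\mathcal J_i}X_tX_t^\top,
$$
with $b_i=0$ if $G_i$ is singular.

The second stage smooths these coefficients. Let $m\ge1$ be the order of smoothness and $e_1,\dots,e_m$ the unit vectors of $\mathbb R^m$. Let $A$ be the $m\times m$ matrix with ones just above the diagonal and zeros elsewhere. When such vectors and matrices act on stacked $q$-vectors, a Kronecker product with the $q\times q$ identity is understood. Given a gain $g\in\mathbb R^m$ and a bandwidth $h$, put $\delta=n/(Th)$, $\hat x_1=0\in\mathbb R^{mq}$, and
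$$
\hat x_{i+1}=(I-\delta A)^{-1}\{\hat x_i+\delta g\,(b_i-e_1^\top\hat x_i)\},\qquad
\hat y_{t+1}=X_t^\top[e_1^\top\hat x_i]\quad(t\in\mathcal J_i). \tag{2}
$$

The leading case is $m=2$ and $g=(2,2)^\top$. In terms of the level $\ell_i=e_1^\top\hat x_i$ and the trend $s_i=\delta e_2^\top\hat x_i$, the recursion reads
$$
s_{i+1}=s_i+2\delta^2(b_i-\ell_i),\qquad \ell_{i+1}=\ell_i+2\delta(b_i-\ell_i)+s_{i+1}. \tag{3}
$$
This is the method of Holt (2004). To leading order in $\delta$, its gains are those of the Kalman filter for an integrated random walk, that is, of the one-sided Hodrick–Prescott filter (see Harvey and Jaeger, 1993).

## 3. Asymptotic Properties

In this section $d$ and $m$ are fixed. Write $\|v\|_M^2=v^\top Mv$ and $\Delta\beta_t=\beta_{t+1}-\beta_t$. The constants and functions in the following conditions do not depend on $T$.

**Assumption A.1 (Dependence):** $\{X_t\}$ is strongly mixing with coefficients $\alpha(l)\le C_0l^{-5}$. If $m\ge3$, then $\alpha(l)\le C_0l^{-6}$.

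**Assumption A.2 (Moments):**

(i) $E\|X_t\|^{12}+E|\varepsilon_{t+1}|^{12}\le C_0$.

(ii) $E(X_tX_t^\top)=M(t/T)$ and $E(X_tX_t^\top\varepsilon_{t+1}^2)=V(t/T)$, where $M$ and $V$ are Lipschitz on $[0,1]$ and $M$ is positive definite. Moreover, $\bar V=\int_0^1\operatorname{Tr}\{M^{-1}(\tau)V(\tau)\}\,d\tau>0$.

**Assumption A.3 (Information):** $X_t$, $y_t$ and $\beta_t$ are adapted to a filtration $\{\mathcal F_t\}$, and $E(\varepsilon_{t+1}\mid\mathcal F_t)=0$.

**Assumption A.4 (Smoothness):** For constants $L,B>0$, we have $\max_t\|\beta_t\|\le L$ almost surely and $E\Psi_m\le B$, where
$$
\Psi_m=T^{2m-1}\sum_{t=1}^{T-m}\|\Delta^m\beta_t\|_{M(t/T)}^2 .
$$

For $m=2$, the mixing and moment bounds follow from the conditions that Chen and Maung use for bandwidth selection. A.3 leaves the dependence of the weights on the past unrestricted. If $\beta_t=\beta(t/T)$ for a twice continuously differentiable $\beta$, then $\Psi_2\to\int\beta''^\top M\beta''$. Thus $B$ and $\bar V$ correspond to the two integrals in their optimal bandwidth. The natural unit of risk is
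$$
r_T=B^{1/(2m+1)}(\bar V/T)^{2m/(2m+1)} .
$$

Two finite-dimensional objects determine the constant. A pair $(P,\phi)$, with $P$ a positive definite $m\times m$ matrix and $\phi\in\mathbb R^m$, is *admissible* if
$$
FP+PF^\top\succeq Pe_1e_1^\top P,\qquad F=A+e_m\phi^\top . \tag{4}
$$
Define
$$
\kappa_m=\sup\{P_{11}:\ (P,\phi)\text{ admissible},\ \phi^\top P\phi\le1\}.
$$
By Schur complements, this is a semidefinite program in $(P,P\phi)$. A triple $(g,S,\lambda)$, with $S\succeq0$ and $\lambda>0$, is a *certificate* if
$$
x_1^2+2x^\top S(Ax-gx_1+e_mu)\le\lambda u^2\qquad\text{for all }x\in\mathbb R^m,\ u\in\mathbb R. \tag{5}
$$

**Proposition 2.** *For every $m\ge1$ we have $0<\kappa_m<\infty$, and there is a certificate with*
$$
\lambda=\frac{\kappa_m}{2m+1},\qquad g^\top Sg\le\frac{2m\,\kappa_m}{2m+1}. \tag{6}
$$
*Moreover, $\kappa_1=4^{1/3}$ and $\kappa_2=(64/3)^{1/5}$. For $m=2$ there is also a certificate with $g=(2,2)^\top$, $\lambda=4/15$ and $g^\top Sg=8/5$.*

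Admissible pairs generate weights that are hard to track, and certificates generate schemes that track well. We begin with the lower bound.

**Theorem 1.** *Let $\varepsilon_{t+1}/\sigma(t/T)$ be i.i.d. $N(0,1)$ and independent of $\{X_t\}$, with $\sigma$ positive and Lipschitz, and let A.1–A.2 hold. Fix $\beta^\circ$ and $\epsilon>0$ with $\|\beta^\circ\|+\epsilon\le L$. For large $T$ there is a family of weight processes*
$$
\{\beta_t(\vartheta)\},\qquad\vartheta\in\mathbb R^{mq},\quad\|\vartheta\|\le\exp\{-T^{1/(2m+2)}\},
$$
*each satisfying A.3, with $\Psi_m\le B$ and $\max_t\|\beta_t(\vartheta)-\beta^\circ\|\le\epsilon$ on every sample path, such that*
$$
\liminf_{T\to\infty}\ \inf_{\hat y}\ \sup_\vartheta\ R_T(\hat y)/r_T\ \ge\ \kappa_m-\epsilon .
$$
*The infimum is over all real-time schemes. If $m\le2$, then $\beta_t(\vartheta)$ is a known function of $\vartheta$ and $I_t$.*

Theorem 1 applies to every law of the forecasts allowed by A.1–A.2. The weights can stay arbitrarily close to any fixed vector of norm below $L$, such as equal weights.

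For $m=2$ the example is easy to describe. Up to a stopping rule that binds with probability tending to zero,
$$
\Delta^2\beta_t=\frac{\Delta\beta_t-\widetilde{\Delta\beta}_t}{Th}-\frac{\beta_t-\tilde\beta_t}{2(Th)^2},
$$
where tildes denote Kalman filter estimates based on $I_t$. The parameter $\vartheta$ sets the initial level and slope. The motion magnifies the remaining uncertainty about $\vartheta$ as fast as new data remove it. In the language of observation-driven models, the recursion is not invertible (see Blasques et al., 2018).

The next result shows that this parametric family is asymptotically as hard as the whole nonparametric class.

**Theorem 2.** *Let A.1–A.4 hold, let $(g,S,\lambda)$ be a certificate, and let $h\asymp T^{-1/(2m+1)}$. Then the scheme (2) satisfies*
$$
R_T(\hat y)\le\lambda Bh^{2m}+g^\top Sg\,\frac{\bar V}{Th}+o(r_T), \tag{7}
$$
*uniformly over all processes satisfying the assumptions. In particular, $R_T(\hat y)\le\{\kappa_m+o(1)\}r_T$ for the certificate (6) and $h=\{\bar V/(BT)\}^{1/(2m+1)}$. For $m=2$, the same holds for Holt's recursion (3) with $h=\{3\bar V/(2BT)\}^{1/5}$.*

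In the Gaussian model of Theorem 1, the minimax risk over all weights satisfying A.3–A.4 is therefore $\{\kappa_m+o(1)\}r_T$. For two derivatives,
$$
\inf_{\hat y}\ \sup_{\beta}\ R_T(\hat y)\ \sim\ \Big(\frac{64}3\Big)^{1/5}B^{1/5}\Big(\frac{\bar V}T\Big)^{4/5}. \tag{8}
$$

The two terms in (7) are not a squared bias and a variance. With reactive weights, the smoothing error and the sampling error are correlated, and (7) accounts for the worst such correlation. Without that correlation the same scheme does strictly better.

**Proposition 3.** *Let A.1–A.4 hold, and let the weights be independent of $\{(X_t,\varepsilon_{t+1})\}$, for instance deterministic. For every $m$ there is $\kappa_m^0<\kappa_m$ such that (2), with a suitable gain and bandwidth, satisfies $R_T(\hat y)\le\{\kappa_m^0+o(1)\}r_T$ uniformly. One may take $\kappa_1^0=\frac34\kappa_1$ and $\kappa_2^0=\frac{15}{16}\kappa_2$.*

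Consequently, no prior on deterministic paths could have yielded Theorem 1.

## 4. High-Dimensional Forecast Combination

We now take $m=2$ and allow $p_T$ candidate forecasts. Neither $B$, nor $\bar V$, nor the set of relevant forecasts is known.

**Assumption HD.1 (Sparsity):** Model (1) and A.1–A.4 hold with $X_t$ consisting of the intercept and the forecasts in an unknown nonrandom set of fixed size $d\le\bar d$, where $\bar d$ is a known constant. All candidate forecasts are adapted to $\{\mathcal F_t\}$, and $\log p_T=o(T^{1/30})$.

For every set of at most $\bar d$ forecasts, run (2) with $g=(2,2)^\top$ and each of the bandwidths
$$
h=T^{-1/5}(1+1/\log T)^j,\qquad j\in\mathbb Z,\quad|j|\le(\log T)^{3/2}.
$$
Clip the resulting forecasts and the outcomes to $[-Y,Y]$, where $Y=T^{1/12}$. Call the clipped forecasts $\bar y_{t+1}^{(k)}$, $k=1,\dots,K$, and the clipped outcomes $\bar y_{t+1}$. For $t\ge t_0$, define
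$$
\hat y_{t+1}^{\,a}=\frac{\sum_kw_{tk}\,\bar y_{t+1}^{(k)}}{\sum_kw_{tk}},\qquad
w_{tk}=\exp\Big\{-\frac1{8Y^2}\sum_{s=t_0}^{t-1}(\bar y_{s+1}-\bar y_{s+1}^{(k)})^2\Big\}.
$$
This is standard exponential weighting (Cesa-Bianchi and Lugosi, 2006). Its computational cost is polynomial in $p_T$ and $T$ for fixed $\bar d$.

**Theorem 3.** *Under HD.1, $R_T(\hat y^{\,a})\le\{(64/3)^{1/5}+o(1)\}B^{1/5}(\bar V/T)^{4/5}$, uniformly over all processes satisfying the assumption.*

Theorem 3 is an oracle property for forecast risk. In the setting of Theorem 1, an oracle given the relevant forecasts and all the constants cannot do better. No restricted eigenvalue or minimal signal condition is needed, and the irrelevant forecasts need not be mixing or have moments. The theorem makes no claim about recovering the relevant set.

## 5. Concluding Remarks

Letting smooth combination weights respond to the data preserves the rate $T^{-4/5}$ but raises the best attainable constant to the value in (8). Under Gaussian errors, Holt's recursion on block regressions is asymptotically minimax among all real-time schemes. We have not treated a growing number of relevant forecasts. Under conditional heteroskedasticity we prove only the upper bound, which weighted block regressions might improve.

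## Appendix A. Mathematical proofs

Below, $C$ and $a$ are positive constants that do not depend on $T$ and may change from line to line, and $T$ is large. A matrix is *stable* if all its eigenvalues have negative real part.

Let $t_i=(i-1)n+1$ be the first date of block $i$, and put $M_i=M(t_i/T)$. Let $G_N$ be the average of $X_tX_t^\top$ over the last $n$ dates. Define the events $\mathcal E_i=\{\|G_i-M_i\|\le1/\log T\}$. Put $\varpi_T=T^{-5/6}$ if $m\le2$ and $\varpi_T=T^{-1}$ if $m\ge3$. In both cases $\varpi_T\log^6T=o(r_T)$.

### Proof of Proposition 1

Dates $t-j$ and $t+j$ carry the same data and kernel weight, and opposite values of the time regressor. The off-diagonal blocks of the normal equations therefore vanish. The estimated level is the kernel-weighted least squares estimator based on the dates $t-j$, $j\ge1$.

In the example, this estimator is $\sum_{j\ge1}\pi_jy_{t-j+1}$ for a probability vector $\pi$. Let $\mu=\sum_j j\pi_j$. By Markov's inequality, at least half of the mass of $\pi$ lies on $j\le2\mu$. Hence $\sum_j\pi_j^2\ge1/(8\mu)$ by Cauchy–Schwarz. The mean squared error is at least $\mu^2/T^2+1/(8\mu)\ge3(16T)^{-2/3}>0.4\,T^{-2/3}$. ∎

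### Proof of Proposition 2

*Step 1: spectra.* Let $(P,\phi)$ be admissible and put $J=P^{-1}$. Then $JF+F^\top J\succeq e_1e_1^\top$. An eigenvalue $\mu$ of the companion matrix $F$ has the eigenvector $v=(1,\mu,\dots,\mu^{m-1})^\top$, so $2\operatorname{Re}(\mu)\,v^*Jv\ge1$. Thus $-F$ is stable, and in particular $\phi\ne0$.

Let $(g,S,\lambda)$ be a certificate and put $D=A-ge_1^\top$. Maximizing over $u$ in (5) gives
$$
D^\top S+SD+e_1e_1^\top+\lambda^{-1}Se_me_m^\top S\preceq0. \tag{9}
$$
Every eigenvector $v$ of $D$ has $v_1\ne0$. Otherwise it would be an eigenvector of $A$, and those are multiples of $e_1$. So (9) gives $2\operatorname{Re}(\mu)\,v^*Sv<0$ for the corresponding eigenvalue $\mu$, and $D$ is stable. The same property of the eigenvectors says that $(D,e_1^\top)$ is observable. Integrating (9) now yields
$$
S\succeq S_0:=\int_0^\infty e^{sD^\top}e_1e_1^\top e^{sD}\,ds\succ0 .
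$$

*Step 2: weak duality and scaling.* Take expectations in (5) with $x\sim N(0,P)$ and $u=\phi^\top x$. By (4),
$$
\operatorname{Tr}S(FP+PF^\top)\ge(Pe_1)^\top S(Pe_1)\ge2g^\top SPe_1-g^\top Sg .
$$
Therefore, for every admissible pair and every certificate,
$$
P_{11}\le\lambda\,\phi^\top P\phi+g^\top Sg. \tag{10}
$$

Certificates exist: choose $g$ with $D$ stable, solve $D^\top S+SD=-e_1e_1^\top-I$, and take $\lambda=\|Se_m\|^2$. Pairs with strict inequality in (4) also exist: choose $\phi$ with $-F$ stable, solve $JF+F^\top J=e_1e_1^\top+I$, and take $P=J^{-1}$.

For $c>0$ let $U=\operatorname{diag}(1,c,\dots,c^{m-1})$. The map $(P,\phi)\mapsto(cUPU,c^mU^{-1}\phi)$ turns $F$ into $cUFU^{-1}$ and preserves (4). It multiplies $P_{11}$ by $c$ and $\phi^\top P\phi$ by $c^{2m+1}$. Together with (10), this shows that
$$
\kappa_m=\sup_{(P,\phi)\text{ admissible}}\ P_{11}\,(\phi^\top P\phi)^{-1/(2m+1)}\in(0,\infty). \tag{11}
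$$

*Step 3: an optimal certificate.* Put $\lambda=\kappa_m/(2m+1)$. Consider maximizing $P_{11}-\lambda r$ over
$$
Z=\begin{pmatrix}P&w\\w^\top&r\end{pmatrix}\succ0
\quad\text{subject to}\quad
\Lambda(Z)=\begin{pmatrix}AP+PA^\top+e_mw^\top+we_m^\top&Pe_1\\e_1^\top P&1\end{pmatrix}\succeq0 .
$$
For feasible $Z$, the pair with $\phi=P^{-1}w$ is admissible and $r>\phi^\top P\phi$. By (11) and the inequality $r^{1/(2m+1)}\le(2m+r)/(2m+1)$, the value of the program is at most $2m\lambda$.

By Step 2, some $Z\succ0$ has $\Lambda(Z)\succ0$. A convex program with a finite value and a strictly feasible point has a Lagrange multiplier (Luenberger, 1969, Section 8.6). So there is a matrix
$$
\Sigma=\begin{pmatrix}S&-z\\-z^\top&\omega\end{pmatrix}\succeq0
\quad\text{with}\quad
P_{11}-\lambda r+\operatorname{Tr}\{\Sigma\Lambda(Z)\}\le2m\lambda
$$
for all $Z\succ0$, and by continuity for all $Z\succeq0$.

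Taking $Z=0$ gives $\omega\le2m\lambda$. Since $\Sigma\succeq0$, we have $z=Sg$ for some $g$ with $g^\top Sg\le\omega$. Taking $Z$ to be an arbitrarily large multiple of $(x^\top,u)^\top(x^\top,u)$ gives (5). This proves (6).

*Step 4: explicit solutions.* For $m=2$, take
$$
P=\begin{pmatrix}2&2\\2&3\end{pmatrix},\quad\phi=\begin{pmatrix}-1/2\\1\end{pmatrix},\quad
g=\begin{pmatrix}2\\2\end{pmatrix},\quad S=\frac2{15}\begin{pmatrix}3&-1\\-1&2\end{pmatrix},\quad\lambda=\frac4{15}.
$$
All entries on both sides of (4) equal $4$, and $\phi^\top P\phi=3/2$. The left side of (5) equals $\frac4{15}\{u^2-(u-\phi^\top x)^2\}$, and $g^\top Sg=8/5$. By (10), every admissible pair with $\phi^\top P\phi=3/2$ has $P_{11}\le2$, and ours attains this value. By scaling, $\kappa_2=2(3/2)^{-1/5}=(64/3)^{1/5}$.

For $m=1$, take $P=g=2$, $\phi=1$ and $S=\lambda=1/3$. The left side of (5) equals $\frac13\{u^2-(u-x)^2\}$, and equality holds in (4) and (10). Hence $\kappa_1=2\cdot2^{-1/3}$. ∎

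### Proof of Theorem 1

Write $\sigma_t=\sigma(t/T)$ and $\Omega_t=M(t/T)/\sigma_t^2$. Here $\bar V=q\int_0^1\sigma^2$. By (11), we can choose an admissible pair and a constant $h_0$ such that, with $h=h_0T^{-1/(2m+1)}$ and $\delta_0=1/(Th)$,
$$
B_0:=\phi^\top P\phi\,\bar V/h_0^{2m+1}<B,\qquad P_{11}\bar V\delta_0\ge(\kappa_m-\epsilon)r_T. \tag{12}
$$
For $m\le2$ we use the explicit pairs above. Note that $h^{-2m}\delta_0=h_0^{-(2m+1)}$ and $n\delta_0\to0$.

Let $J=P^{-1}$ and $W=JF+F^\top J\succeq e_1e_1^\top$. Write $W=H^\top H$, where the first row of $H$ is $e_1^\top$. For $m\le2$ equality holds in (4), so we take $H=e_1^\top$.

*Step 1: a Gaussian model.* Let $\eta=\exp\{-T^{1/(2m+2)}\}$. Draw $x_1\sim N(0,\eta^4I)$ in $\mathbb R^{mq}$, independently of the forecasts and of the noise. Set $y_1=0$ and define
$$
\begin{aligned}
\beta_t&=\beta^\circ+e_1^\top x_t, & o_{t+1}&=(H\otimes X_t^\top)x_t+\sigma_tz_{t+1},\\
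x_{t+1}&=(I+\delta_0A)x_t+\delta_0e_mu_t, & u_t&=\phi^\top(x_t-\tilde x_t).
\end{aligned} \tag{13}
$$
The $z_{t+1}$ are i.i.d. standard normal vectors, independent of $X=\{X_t\}$, with first coordinate $\varepsilon_{t+1}/\sigma_t$. Thus the first coordinate of $o_{t+1}$ is $y_{t+1}-X_t^\top\beta^\circ$. Any other coordinates are auxiliary signals, which we also give to the forecaster.

In (13), $\tilde x_t=E(x_t\mid\mathcal G_t)$, where $\mathcal G_t$ is generated by $X$ and $o_2,\dots,o_t$. Given $X$, the model is linear and Gaussian. So $\tilde x_t$ is the Kalman filter, a fixed function of $X_1,\dots,X_{t-1}$ and $o_2,\dots,o_t$.

The error $\xi_t=x_t-\tilde x_t$ is $N(0,P_t)$ given $\mathcal G_t$, where $P_t$ depends only on $X$. Put $J_t=P_t^{-1}$ and $\Gamma=(I+\delta_0F^\top)^{-1}$. The vector $x_{t+1}$ equals $(I+\delta_0F)x_t$ plus a $\mathcal G_t$-measurable term. Bayes' rule therefore gives
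$$
J_{t+1}=\Gamma\big(J_t+W\otimes X_tX_t^\top/\sigma_t^2\big)\Gamma^\top,\qquad
J_{t+1}\xi_{t+1}=\Gamma\big\{J_t\xi_t-(H^\top\otimes X_t)z_{t+1}/\sigma_t\big\}. \tag{14}
$$
The second identity implies
$$
E(\xi_t\xi_s^\top\mid X)=P_t\Gamma^{t-s},\qquad s\le t. \tag{15}
$$
Since $-F$ is stable, Lemma 1 below gives $\|\Gamma^j\|\le Ce^{-aj\delta_0}$.

*Step 2: the posterior variance.* Iterating (14),
$$
\delta_0J_t=\delta_0\eta^{-4}\,\Gamma^{t-1}(\Gamma^{t-1})^\top+\delta_0\sum_{s<t}K_{ts}\otimes X_sX_s^\top,\qquad
K_{ts}=\Gamma^{t-s}W(\Gamma^{t-s})^\top/\sigma_s^2. \tag{16}
$$
We work on $\mathcal E=\bigcap_i\mathcal E_i$. This event depends only on $X$, and Lemma 2 below gives $\Pr(\mathcal E^c)\le CN\varpi_T\log^4T\to0$.

We have $\|K_{ts}\|\le Ce^{-a(t-s)\delta_0}$ and $\|K_{t,s+1}-K_{ts}\|\le C\delta_0e^{-a(t-s)\delta_0}$. On $\mathcal E$, the sum of $\|X_s\|^2$ over any block is at most $Cn$. Summing block by block, we see that replacing $X_sX_s^\top$ by $M(s/T)$ changes the last term of (16) by $O(n\delta_0+1/\log T)$. This includes the block containing $t$, which contributes $O(n\delta_0)$. Replacing $\Omega_s$ by $\Omega_t$ then costs $O(h)$.

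Next, iterating the identity $J=\Gamma(J+\delta_0W+\delta_0^2F^\top JF)\Gamma^\top$ gives
$$
\delta_0\sum_{j=1}^{t-1}\Gamma^jW(\Gamma^j)^\top=J-\Gamma^{t-1}J(\Gamma^{t-1})^\top+O(\delta_0).
$$
Hence, uniformly in $t$ and on $\mathcal E$,
$$
\delta_0J_t=J\otimes\Omega_t+\Gamma^{t-1}\{\delta_0\eta^{-4}I-J\otimes\Omega_t\}(\Gamma^{t-1})^\top+o(1).
$$
The middle term is positive semidefinite. It is $o(1)$ for $t\ge t_0$, because $t_0\delta_0\ge T^{1/(2m+1)}/(h_0\log T)$ dominates $\log(1/\eta)$. So on $\mathcal E$,
$$
\max_t\|P_t\|\le C\delta_0,\qquad P_t/\delta_0=P\otimes\Omega_t^{-1}+o(1)\quad\text{uniformly in }t\ge t_0. \tag{17}
$$

*Step 3: smoothness of the paths.* By (13), $\Delta^m\beta_t=\delta_0^mu_t$, so
$$
\Psi_m=h^{-2m}T^{-1}\sum_{t\le T-m}\|u_t\|_{M(t/T)}^2. \tag{18}
$$
Given $X$, the $u_t$ are jointly normal with mean zero. By (15) and (17), on $\mathcal E$,
$$
\|E(u_tu_s^\top\mid X)\|\le C\delta_0e^{-a|t-s|\delta_0}.
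$$
From (17) we get $E(\Psi_m\mid X)=B_0+o(1)$. The formula for Gaussian fourth moments gives $\operatorname{Var}(\Psi_m\mid X)\le Ch^{-4m}\delta_0/T=O(h)$. Thus $\Psi_m\to B_0<B$ in probability.

Put $v_t^{(j)}=h^{1-j}e_j^\top x_t$. Then $v_t^{(1)}=\beta_t-\beta^\circ$, and
$$
\Delta v_t^{(j)}=v_t^{(j+1)}/T\quad(j<m),\qquad\Delta v_t^{(m)}=h^{-m}u_t/T. \tag{19}
$$
Given $X$, and on $\mathcal E$, the vector $v_t^{(m)}-v_1^{(m)}$ is centered normal with variance at most $Ch^{-2m}/T=O(h)$. A union bound gives $\max_t\|v_t^{(m)}\|=O_p(\sqrt{h\log T})=o_p(1)$.

We now define the family in the theorem. For $\|\vartheta\|\le\eta$, run (13) from $x_1=\vartheta$, computing $\tilde x_t$ by the same function of the observations. Stop at the first date at which $u_t$ would push the partial sum in (18) above $B$, or $\|v_{t+1}^{(m)}\|$ above $\epsilon/m$. From that date on, use $u_t=0$.

For large $T$, all $\|v_1^{(j)}\|$ are at most $\epsilon/m$. So (19) gives $\|\beta_t-\beta^\circ\|\le\epsilon$ on every path, and $\Psi_m\le B$ by construction. A.3 holds for the filtration generated by $(X_s,z_s)_{s\le t}$. For $m\le2$ there are no auxiliary signals, so $\beta_t(\vartheta)$ is a function of $\vartheta$ and $I_t$.

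Let $\mathcal N$ be the event, in the Gaussian model, that $\|x_1\|\le\eta$ and the stopping rule is never triggered. We have shown that $\Pr(\mathcal N)\to1$. On $\mathcal N$ the stopped and unstopped processes coincide.

*Step 4: the risk.* Fix a scheme and a constant $c>0$. In the Gaussian model, let $\mathcal L_t=(\hat y_{t+1}-X_t^\top\beta_t)^2/\delta_0$. Bounding the supremum by an integral over $\vartheta$ gives
$$
\sup_\vartheta\frac{R_T(\hat y)}{\delta_0}\ \ge\ \frac1{T-t_0+1}\sum_{t\ge t_0}E\min(\mathcal L_t,c)-c\Pr(\mathcal N^c).
$$
Given $\mathcal G_t$, the forecast is a constant and $X_t^\top\beta_t$ is normal with variance $\varsigma_t^2=(e_1\otimes X_t)^\top P_t(e_1\otimes X_t)$. A centered interval has the largest normal probability among intervals of a given length (Anderson, 1955). Hence $E\min(\mathcal L_t,c)\ge E\min(Z^2\varsigma_t^2/\delta_0,c)$, where $Z$ is an independent standard normal variable.

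By (17), on $\mathcal E$ we have $Z^2\varsigma_t^2/\delta_0=\{1+o(1)\}U_t$ uniformly in $t\ge t_0$, where $U_t=Z^2P_{11}X_t^\top\Omega_t^{-1}X_t$. Now $EU_t=P_{11}q\sigma_t^2$ and $EU_t^2\le C$, so $E\min(U_t,c)\ge P_{11}q\sigma_t^2-C/c$. Therefore, uniformly over schemes,
$$
\sup_\vartheta R_T(\hat y)/\delta_0\ge P_{11}\bar V-C/c-o(1).
$$
Let $T\to\infty$, then $c\to\infty$, and use (12). ∎

**Lemma 1.** *If $D$ is stable and $\Theta=I+\delta D+O(\delta^2)$, then $\|\Theta^j\|\le Ce^{-aj\delta}$ for all $j\ge0$ and all small $\delta>0$.*

*Proof.* Let $Q\succ0$ solve $D^\top Q+QD=-I$. Then $\Theta^\top Q\Theta=Q-\delta I+O(\delta^2)\preceq e^{-2a\delta}Q$ for a small $a>0$. Iterate this inequality. ∎

**Lemma 2.** *Under A.1–A.2, uniformly in $i\le N$,*
$$
E\|G_i-M_i\|^4\le C\varpi_T,\qquad E\{(1+\|G_i\|)1(\mathcal E_i^c)\}\le C\varpi_T\log^4T .
$$

*Proof.* Let $U_t$ be a centered entry of $X_tX_t^\top$. Its sixth moments are bounded. Davydov's (1968) inequality bounds the covariance of two variables separated by $l$ dates by $C\alpha(l)^{1-1/p-1/p'}$ times the product of their $L^p$ and $L^{p'}$ norms.

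Consider $s_1\le s_2\le s_3\le s_4$ with largest consecutive gap $l$, and set $\alpha(0)=1$. Splitting at that gap gives
$$
|E(U_{s_1}U_{s_2}U_{s_3}U_{s_4})|\le C\alpha(l)^{1/3}+|E(U_{s_1}U_{s_2})|\,|E(U_{s_3}U_{s_4})| .
$$
Among $n$ consecutive dates there are at most $3n(l+1)^2$ such quadruples. The fourth moment of $\sum U_t$ is thus at most
$$
Cn\sum_{l<n}(l+1)^2\alpha(l)^{1/3}+C\Big\{n\sum_l\alpha(l)^{2/3}\Big\}^2 .
$$
This is $O(n^{7/3})$ if $m\le2$ and $O(n^2)$ if $m\ge3$. Since $\|EG_i-M_i\|\le Cn/T$, the first claim follows. The second holds because $1+\|G_i\|\le C\|G_i-M_i\|^4\log^4T$ on $\mathcal E_i^c$. ∎

### Proof of Theorem 2

Here $\delta=n/(Th)\to0$. Let $\theta_i=\beta_{t_i}$ and $\nabla\theta_i=\theta_i-\theta_{i-1}$. Define
$$
\nu_i=M_i^{-1}n^{-1}\sum_{t\in\mathcal J_i}X_t\varepsilon_{t+1},\qquad\rho_i=b_i-\theta_i-\nu_i\qquad(i<N),
$$
$$
u_i=\delta^{-m}\nabla^m\theta_i\quad(i>m),\qquad\omega_i=\max_{t\in\mathcal J_i}\|\beta_t-\theta_i\| .
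$$
Sums over $i$ run over the indices for which the summand is defined. Lemma 3 below shows that
$$
N^{-1}\sum_iE(\omega_i^2+\|\rho_i\|^2)=o(r_T), \tag{20}
$$
$$
N^{-1}\sum_iE\|u_{i+1}\|_{M_i}^2\le\{1+o(1)\}Bh^{2m},\qquad
\delta N^{-1}\sum_iE\|\nu_i\|_{M_i}^2=\{1+o(1)\}\frac{\bar V}{Th}. \tag{21}
$$

*Step 1: the error recursion.* For $i\ge m$, let $x_i$ stack $\theta_i,\nabla\theta_i/\delta,\dots,\nabla^{m-1}\theta_i/\delta^{m-1}$. Then $(I-\delta A)x_{i+1}=x_i+\delta e_mu_{i+1}$. The error $\xi_i=x_i-\hat x_i$ satisfies
$$
\xi_{i+1}=\Theta\xi_i+\delta(I-\delta A)^{-1}(e_mu_{i+1}-g\nu_i-g\rho_i),
$$
where $\Theta=(I-\delta A)^{-1}(I-\delta ge_1^\top)=I+\delta D+O(\delta^2)$. By Step 1 of the proof of Proposition 2, $D$ is stable and $S\succ0$. So Lemma 1 applies to $\Theta$.

Let $\zeta_i$ solve the same recursion with $\zeta_m=0$ and without the $\rho_i$. The difference $\xi_i-\zeta_i$ has two parts.

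- The first is $\Theta^{i-m}\xi_m$, where $\|\xi_m\|\le C\delta^{-m}\log T$. Let $i_0$ be the block containing $t_0$. For $i\ge i_0$ this part is smaller than any power of $1/T$, because $i_0\delta\ge1/(h\log T)$.
- The second is a convolution of the $\rho_i$ with coefficients of bounded total norm. By Young's inequality and (20), its average second moment is $o(r_T)$.

Hence
$$
N^{-1}\sum_{i\ge i_0}E\|\xi_i-\zeta_i\|^2=o(r_T). \tag{22}
$$
For $\zeta_i$ itself, apply Young's inequality to the terms in $u$ and orthogonality of martingale differences to the terms in $\nu$. With (21), this gives the preliminary bound
$$
N^{-1}\sum_iE\|\zeta_i\|^2\le CN^{-1}\sum_iE(\|u_{i+1}\|^2+\delta\|\nu_i\|^2)=O(r_T). \tag{23}
$$

*Step 2: the exact constant.* Let $Q_i(\zeta)=\zeta^\top(S\otimes M_i)\zeta$. Write $\zeta_{i+1}=\zeta_i+\delta p_i-\delta\tilde g\nu_i$, where $\tilde g=(I-\delta A)^{-1}g$ and
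$$
\|p_i-D\zeta_i-e_mu_{i+1}\|\le C\delta(\|\zeta_i\|+\|u_{i+1}\|).
$$
The vector $\zeta_i$ is $\mathcal F_{t_i}$-measurable and $E(\nu_i\mid\mathcal F_{t_i})=0$. Therefore
$$
EQ_i(\zeta_{i+1})-EQ_i(\zeta_i)=2\delta\,E\{\zeta_i^\top(S\otimes M_i)p_i\}+\delta^2EQ_i(p_i-\tilde g\nu_i).
$$

To bound the first term, multiply each $q$-vector by $M_i^{1/2}$ and apply (5) to each of the $q$ coordinates. This step is pathwise, so it does not matter how $u_{i+1}$ depends on the data. To bound the second term, use
$$
Q_i(p_i-\tilde g\nu_i)\le(1+\delta^{1/2})Q_i(\tilde g\nu_i)+(1+\delta^{-1/2})Q_i(p_i).
$$
We obtain
$$
\begin{aligned}
\delta^{-1}\{EQ_i(\zeta_{i+1})-EQ_i(\zeta_i)\}\le{}&-E\|e_1^\top\zeta_i\|_{M_i}^2+\lambda E\|u_{i+1}\|_{M_i}^2+g^\top Sg\,\delta E\|\nu_i\|_{M_i}^2\\
&+C\delta^{1/2}E(\|\zeta_i\|^2+\|u_{i+1}\|^2+\delta\|\nu_i\|^2).
\end{aligned}
$$

Since $M$ is Lipschitz, $|Q_{i+1}(\zeta)-Q_i(\zeta)|\le C\delta h\|\zeta\|^2$. Sum over $m\le i<N$ and divide by $N$. The terminal term $\delta^{-1}EQ_N(\zeta_N)$ is at least $E\|e_1^\top\zeta_N\|_{M_N}^2$ for small $\delta$. Using (21) and (23),
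$$
N^{-1}\sum_iE\|e_1^\top\zeta_i\|_{M_i}^2\le\lambda Bh^{2m}+g^\top Sg\,\frac{\bar V}{Th}+o(r_T). \tag{24}
$$

*Step 3: from weights to forecasts.* Since $\|\theta_i\|\le L$, for large $T$ the truncation of $e_1^\top\hat x_i$ cannot increase its $M_i$-distance from $\theta_i$. Thus, on $\mathcal E_i$,
$$
\Big\{n^{-1}\sum_{t\in\mathcal J_i}(\hat y_{t+1}-X_t^\top\beta_t)^2\Big\}^{1/2}\le\{1+o(1)\}\|e_1^\top\xi_i\|_{M_i}+C\omega_i .
$$
On $\mathcal E_i^c$, the expression in braces on the left is at most $C\|G_i\|\log^2T$. By Lemma 2, this contributes $o(r_T)$ in expectation. Minkowski's inequality, with (20), (22) and (24), now gives (7).

If $h=\{\bar V/(BT)\}^{1/(2m+1)}$, then $Bh^{2m}=\bar V/(Th)=r_T$, and (6) gives the bound $\kappa_mr_T$. For Holt's recursion, the stated bandwidth gives $Bh^4=\frac32\bar V/(Th)$. The bound is then $(\frac4{15}\cdot\frac32+\frac85)\bar V/(Th)=2\bar V/(Th)=\kappa_2r_T$. ∎

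**Lemma 3.** *Under the conditions of Theorem 2, (20) and (21) hold.*

*Proof.* We first show that $T\sum_tE\|\Delta\beta_t\|^2\le C$. For $m=1$ this follows directly from A.4. For $m\ge2$, write $\beta_t=\pi(t)+w_t$, where $\pi$ is the polynomial of degree less than $m$ through $\beta_1,\dots,\beta_m$. Cauchy–Schwarz and repeated summation give $T^j\|\Delta^jw_t\|\le C\Psi_m^{1/2}$ for $j<m$. Hence $\|\pi(t)\|\le L+C\Psi_m^{1/2}$ at all dates. Lagrange interpolation at $m$ nearly equally spaced dates then gives $T\|\Delta\pi(t)\|\le C(L+\Psi_m^{1/2})$, which proves the claim. Consequently,
$$
N^{-1}\sum_iE\omega_i^2\le(n/N)\sum_tE\|\Delta\beta_t\|^2=O(1/T).
$$

The terms $X_t\varepsilon_{t+1}$ are martingale differences with bounded fourth moments. So
$$
E\|\nu_i\|_{M_i}^2=n^{-2}\sum_{t\in\mathcal J_i}\operatorname{Tr}\{M_i^{-1}V(t/T)\},
$$
which gives the second part of (21). Burkholder's inequality gives $E\|\nu_i\|^4\le C/T$.

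On $\mathcal E_i\cap\{\|\nu_i\|\le1\}$ the regression coefficient is bounded by a constant, so it is not truncated. On this event,
$$
\rho_i=G_i^{-1}n^{-1}\sum_{t\in\mathcal J_i}X_tX_t^\top(\beta_t-\theta_i)+G_i^{-1}(M_i-G_i)\nu_i .
$$
The first term has norm at most $C\omega_i$. By Cauchy–Schwarz and Lemma 2, the second contributes at most $C(\varpi_T/T)^{1/2}\le C\varpi_T$ to the second moment. The complementary event has probability at most $C\varpi_T\log^4T$, and on it $\|\rho_i\|^2\le C(\log^2T+\|\nu_i\|^4)$. This proves (20).

Finally, $\nabla^m\theta_i=\sum_jc_j\Delta^m\beta_{t_{i-m}+j}$, where the $c_j$ are the coefficients of $(1+z+\dots+z^{n-1})^m$. They are nonnegative and sum to $n^m$, and their sum over each residue class modulo $n$ is $n^{m-1}$. By Jensen's inequality and the Lipschitz continuity of $M$,
$$
\sum_i\|\nabla^m\theta_{i+1}\|_{M_i}^2\le\{1+O(n/T)\}(n/T)^{2m-1}\Psi_m .
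$$
Take expectations and divide by $N\delta^{2m}$ to obtain the first part of (21). ∎

### Proof of Proposition 3

Split $\zeta_i=\zeta_i^u+\zeta_i^\nu$ into the parts driven by $u$ and by $\nu$. The first is a function of the weights. The second is independent of the weights and has mean zero. Their second moments therefore add.

Apply Step 2 of the preceding proof to $\zeta^u$, using any certificate $(g,S',\lambda')$ with the same gain. Apply it to $\zeta^\nu$ using $S_0$, which satisfies (5) with equality when $u=0$. This gives
$$
R_T(\hat y)\le\lambda'Bh^{2m}+g^\top S_0g\,\frac{\bar V}{Th}+o(r_T). \tag{25}
$$

For general $m$, use the certificate (6) and its bandwidth, and put $\kappa_m^0=\lambda+g^\top S_0g$. By (9),
$$
g^\top(S-S_0)g\ge\lambda^{-1}\int_0^\infty(e_m^\top Se^{sD}g)^2\,ds .
$$
We have $g_m\ne0$, since otherwise the last row of the stable matrix $D$ would vanish. So the vectors $A^jg$ span $\mathbb R^m$. The vectors $D^jg$ have the same span, and hence so do the vectors $e^{sD}g$. Since $Se_m\ne0$, the integral is positive, and $\kappa_m^0<\kappa_m$.

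For $m=2$ and $g=(2,2)^\top$, we have $S_0=\operatorname{diag}(1/4,1/8)$, so $g^\top S_0g=3/2$. With
$$
S'=\begin{pmatrix}1&-1/2\\-1/2&1/2\end{pmatrix},
$$
the left side of (5) is $u(x_2-x_1)-(x_2-x_1)^2\le u^2/4$, so $\lambda'=1/4$. At the bandwidth of Theorem 2 for Holt's recursion, the leading term of (25) is $\frac{15}8\bar V/(Th)=\frac{15}{16}\kappa_2r_T$.

For $m=1$, take $g=2$, $S_0=1/4$, $S'=1/2$, $\lambda'=1/4$ and $h^3=2\bar V/(BT)$. The leading term of (25) is $\frac32\bar V/(Th)=\frac34\kappa_1r_T$. ∎

### Proof of Theorem 3

For $|y|\le Y$, the function $v\mapsto\exp\{-(y-v)^2/(8Y^2)\}$ is concave on $[-Y,Y]$. Jensen's inequality gives
$$
\sum_kw_{t+1,k}\le\exp\{-(\bar y_{t+1}-\hat y_{t+1}^{\,a})^2/(8Y^2)\}\sum_kw_{tk}.
$$
Iterating, we obtain for every $k$ and on every sample path
$$
\sum_{t\ge t_0}(\bar y_{t+1}-\hat y_{t+1}^{\,a})^2\le\sum_{t\ge t_0}(\bar y_{t+1}-\bar y_{t+1}^{(k)})^2+8Y^2\log K .
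$$
All the forecasts made at date $t$ are $\mathcal F_t$-measurable. After taking expectations, we may therefore replace $\bar y_{t+1}$ on both sides by $\bar\mu_t=E(\bar y_{t+1}\mid\mathcal F_t)$.

Let $\mu_t=X_t^\top\beta_t$. Both $y_{t+1}$ and $\mu_t$ have bounded twelfth moments, so clipping changes each of them by at most $CY^{-10}$ in mean square. In particular, $E(\bar\mu_t-\mu_t)^2\le CY^{-10}$. Let $\hat y^{(k)}$ be the $k$th scheme before clipping. Since clipping is a contraction, Minkowski's inequality gives
$$
R_T(\hat y^{\,a})^{1/2}\le R_T(\hat y^{(k)})^{1/2}+CY^{-5}+C(Y^2\log K/T)^{1/2}.
$$
We have $Y^{-10}=Y^2/T=T^{-5/6}$ and $\log K=o(T^{1/30})$, so the last two terms are $o(T^{-2/5})$. Choose $k$ to be the relevant set together with a grid bandwidth whose ratio to $\{3\bar V/(2BT)\}^{1/5}$ tends to one. Theorem 2 completes the proof. ∎
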